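\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\sph{\mathbb{S}^2}
\def\calc{\mathcal{C}}
\def\cale{\mathcal{E}}
\def\calk{\mathcal{K}}
\def\calu{\mathcal{U}}
\def\calv{\mathcal{V}}
\def\calw{\mathcal{W}}
\def\calz{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Attitude Estimation without Persistent Excitation:\\
The Minimal Order of Continuous Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an unbiased gyroscope, a single vector measurement determines the attitude of a rigid body once the reference has taken two non-collinear values. This paper determines how many states an observer needs in order to converge under that condition alone. For piecewise continuous unit references, and time-invariant, locally Lipschitz observer dynamics initialized independently of the data, the minimal order for global convergence is \emph{nine}. With eight states, on any manifold and with any output map, two attitudes a half-turn apart are confused forever. Nine states remain necessary for local convergence if small measurement errors must be tolerated, and an observer of higher order must still satisfy nine exact initial constraints. If the initial state may depend continuously on the first sample, the minimal order is \emph{six}. Both bounds are attained by designs that converge in finite time. For references of variable length, the minimal order of a convergent, error-tolerant observer for left-invariant kinematics on $SE_k(n)$, $n\ge3$, is shown to be $n^2+2nk+k(k+1)/2$, which is sixteen for pose estimation.
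\end{abstract}

%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec1}
%%%%%%%%%%%%%%%%%%%%%

A gyroscope reports how the attitude of a rigid body changes. A vector sensor, such as a magnetometer or a Sun sensor, reports how a known inertial direction appears from the body. One such reading fixes two of the three rotational degrees of freedom. The third has to be recovered by comparing readings taken at different times, so a single-vector estimator must remember something about the past. This paper asks how much.

Under persistent excitation, very little memory is needed. Complementary filters \cite{MAH,TRU} with an unbiased gyroscope store only the attitude estimate and converge almost globally. A larger Euclidean state gives global exponential convergence \cite{BAT}, and recent work extends complementary filtering to scalar measurements \cite{MEL}.

Yi, Wang and Manchester \cite{YWM} showed that the excitation need not persist. They proved that the attitude is distinguishable exactly when the reference takes two non-collinear values, and proposed two observers that need excitation only on a finite interval. These follow the parameter estimation-based approach \cite{ORT}, whose solvability for general nonlinear systems is studied in \cite{YFO}. The two observers have 15 and 33 states, and each contains a $3\times3$ matrix with a prescribed initial value. Recursive solutions of Wahba's problem \cite{WAH,SHU,BAR} carry nine numbers. So does the multiplicative Kalman filter without bias states \cite{LMS}: three for the attitude and six for the covariance.

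These works leave open whether the additional states, and their exact initialization, belong to the problem or only to the designs. The attitudes compatible with the past data form a circle or a point, which four parameters describe, so one might expect a much smaller observer to exist. We show that it does not. For observers with locally Lipschitz dynamics and an arbitrary output map, the contributions are as follows.

\begin{itemize}
\item[\bf C1] For piecewise continuous unit references, a time-invariant observer initialized independently of the data needs \emph{nine} states to converge on all distinguishable trajectories. Convergence on a small, fixed set of initial attitudes already needs eight, and nine under a weak form of stability. The bounds hold for the codimension of the set of permitted initial states, so no increase in order removes the need for exact initialization.

\item[\bf C2] Nine states suffice, and the classical attitude profile filter is therefore minimal. If the initial state may depend continuously on the first sample, the minimal order is \emph{six}, and we give a design that attains it.

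\item[\bf C3] For references that may vary in length and vanish, we obtain a lower bound for stable observers on a class of matrix Lie groups. It holds even for time-varying observers initialized from the first sample, and it is exact on $SE_k(n)$ for $n\ge3$. It gives 9, 16 and 24 on $SO(3)$, $SE(3)$ and $SE_2(3)$.
\end{itemize}

The obstruction differs from the familiar one to global stabilization on $SO(3)$ \cite{BB}, since it persists locally and on every state manifold. The closest lower bounds known to us concern linear regression. Streaming regression needs quadratically many bits \cite{DKS}, and invariance of domain shows that recursive least squares is minimal among continuous summaries that reproduce the ridge solution under further data \cite{ALV}. An observer need not reproduce any given estimator, and may forget everything except the attitude once that is known. Its state therefore need not be an injective function of the least-squares statistics.

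Our tool is the Borsuk--Ulam theorem, which is applied to continuous encoders in approximation theory \cite{DHM}. We combine it with the common-continuation argument of realization theory \cite{NER}. The main step is to construct spheres of measurement histories whose antipodes an observer cannot afford to confuse. These use semidefinite matrices to interpolate between subspaces of different dimensions, a device known in topology \cite{VAS}.

{\em Notation.} We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, $e_i$ for the standard basis vectors, and $a_\times b=a\times b$. For $a$ in the unit sphere $\sph$, $\Pi_a:=I-aa^\top$, and $H_a:=2aa^\top-I$ is the half-turn about $a$. For a symmetric matrix $S$, $S_+$ is obtained by replacing the negative eigenvalues by zero; it depends continuously on $S$. The middle eigenvalue of a symmetric $3\times3$ matrix is $\lambda_2(S)$.

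Section \ref{sec2} defines the class of observers. Section \ref{sec3} proves the lower bounds, and Section \ref{sec4} gives matching designs. Section \ref{sec5} treats matrix Lie groups. Section \ref{sec6} discusses the assumptions, and Section \ref{sec7} concludes.

%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec2}
%%%%%%%%%%%%%%%%%%%%%

Consider the system
\begin{equation}
\label{sys}
\dot R=R\omega_\times,\qquad y=R^\top g,
\end{equation}
with attitude $R\in SO(3)$, measured angular velocity $\omega\in\rea^3$ and known reference $g\in\sph$. All signals are piecewise continuous and continuous from the right. The available data are $u:=(\omega,g,y)$.

Fix a horizon $T\in(0,\infty]$, which may be known to the designer. A trajectory is \emph{admissible} if
\begin{equation}
\label{dist}
g(t_1)\times g(t_2)\neq0\quad\text{for some }t_1,t_2\in[0,T).
\end{equation}
For $T=\infty$ this is the necessary and sufficient condition for distinguishability in \cite[Proposition 1]{YWM}. Our lower bounds hold for every $T$, and our designs do not use $T$.

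An \emph{observer of order} $m$ is a system
\begin{equation}
\label{obs}
\dot z=f(z,u),\qquad \hat R=h(z,u)
\end{equation}
on a smooth $m$-dimensional manifold $\calz$ without boundary. The vector field $f$ is continuous, and locally Lipschitz in $z$ uniformly for $u$ in compact sets. The map $h$ takes values in $\rea^{3\times3}$ and is otherwise arbitrary.

\begin{definition}(\emph{Initialization})
The observer has a \emph{cold start with $c$ constraints} if $z(0)$ may be any point of a given nonempty smooth submanifold $\calz_0\subset\calz$ of codimension $c$. It has a \emph{warm start} if $z(0)=\zeta(u(0))$ for a given continuous map $\zeta$.
\end{definition}

We always have $c\le m$, with equality for a single prescribed initial state. A lower bound on $c$ is thus also a lower bound on the order.

\begin{definition}(\emph{Convergence})
Let $\calu\subset SO(3)$ be nonempty and open. The observer \emph{converges on} $\calu$ if, for every admissible trajectory with $R(0)\in\calu$ and every permitted initial state, the solution exists for all $t\ge0$ and $\|\hat R(t)-R(t)\|\to0$. It converges \emph{globally} if $\calu=SO(3)$.
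\end{definition}

\begin{definition}(\emph{Stability})
\label{def:stab}
An observer that converges on $\calu$ is \emph{stable} if, for each such trajectory and initial state, each $t_0\in(0,T)$ and each $\varepsilon>0$, there is $\rho>0$ with the following property. If $g$ and $y$ are replaced on $[t_0,t_0+\rho)$ by unit vectors within distance $\rho$ of them, then the solution exists for all $t\ge0$ and $\limsup_{t\to\infty}\|\hat R(t)-R(t)\|\le\varepsilon$.
\end{definition}

Stability asks only that an arbitrarily small and brief error should not ruin the estimate permanently. No rate or uniformity is required.

We use the Borsuk--Ulam theorem in the following form \cite{MAT}: \emph{a continuous odd map from a sphere centered at the origin of a $(k+1)$-dimensional normed space to $\rea^j$, $j\le k$, has a zero.}

%%%%%%%%%%%%%%%%%%%%%
\section{Necessary Conditions on the Observer Order}
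\label{sec3}
%%%%%%%%%%%%%%%%%%%%%

All trajectories in this section are at rest, i.e., $\omega=0$. A \emph{segment} is a data signal $v$ with $\omega=0$ on an interval $[0,d)$, $0\le d<T$. Segments are close when
$$
|d-d'|+\int_0^{\min\{d,d'\}}|v(t)-v'(t)|\,dt
$$
is small. The attitudes \emph{consistent} with $v$ form the set
$$
\calc(v):=\{R\in SO(3):\ y(t)=R^\top g(t)\ \ \forall t\in[0,d)\}.
$$
For $d=0$ this is $SO(3)$. Otherwise, if nonempty, it is a circle when all the references are collinear, and a point when they are not. Two different circles share at most one point, because two common points $R\ne R'$ force both references onto the axis of $R'R^\top$.

Two segments \emph{collide} if they drive the observer to the same state from some pair of permitted initial states.

\begin{lemma}
\label{lem:F}
For a cold start with $c$ constraints, there exist $\tau\in(0,T/4)$ and a continuous map $F$ from the segments of length at most $3\tau$ to $\rea^c$, such that $v$ and $v'$ collide whenever $F(v)=F(v')$.
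\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{lemma}
\label{lem:sep}
Let the observer converge on $\calu$. Suppose that $v$ and $v'$ collide, and that $C:=\calc(v)\cap\calu$ and $C':=\calc(v')\cap\calu$ are nonempty. For a warm start, suppose also that both lengths are positive. Then
\begin{itemize}
\item[(a)] one of the sets $C,C'$ contains the other;
\item[(b)] $C=C'$ if the observer is stable.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $C\ne C'$. After exchanging the segments if necessary, take $R\in C$ and $R'\in C'\setminus C$. Let $a\in\sph$ lie on the axis of $R'R^\top$, so that $R^\top a=R'^\top a=:b$. Extend both segments forever by $(g,y)=(a,b)$. Since $R'\notin\calc(v)$, some reference in $v$ is not collinear with $a$. The extension of $v$ is therefore the data of an admissible trajectory at rest at $R$.

If (a) fails, we may choose $R\notin C'$. By symmetry, the extension of $v'$ is then admissible, with attitude $R'$. The two estimates eventually agree up to a time shift, yet they must tend to $R$ and to $R'$. This is impossible.

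For (b), replace $(a,b)$ by $(\tilde a,R'^\top\tilde a)$ during a short interval at the start of both extensions, with $\tilde a\neq\pm a$ close to $a$. After $v'$, this gives exact and admissible data for $R'$, so both estimates tend to $R'$. After $v$, it is an arbitrarily small and brief perturbation of a fixed admissible trajectory with attitude $R$, starting at a fixed positive time. This contradicts stability with $\varepsilon<\|R-R'\|$.
\end{proof}

A circle that meets $\calu$ does so in infinitely many points. Hence (a) excludes collisions between two different points of $\calu$, and between two different circles that meet $\calu$.

We generate segments from \emph{records}. A record is a pair $(A,Y)$ of $3\times3$ matrices whose columns satisfy $|a_i|=|y_i|\le1$. Its segment holds $(g,y)=(a_i,y_i)/|a_i|$ for a time $\tau|a_i|$, for $i=1,2,3$ in turn, and skips zero columns. The segment depends continuously on the record, since a vanishing column is held for a vanishing time. We write $F(A,Y)$ for the value of $F$ on it. An attitude $R$ is consistent with the record if and only if $Y=R^\top A$.

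The first result makes no assumption on convergence or stability.

\begin{proposition}
\label{prop:global}
Consider any observer \eqref{obs} with a cold start and $c\le8$. There exist two admissible trajectories at rest, whose attitudes differ by a half-turn, two permitted initial states, and times $d,d'<T$, such that
$$
z(d)=z'(d'),\qquad u(d+t)=u'(d'+t)\quad\forall t\ge0.
$$
Consequently, global convergence requires $m\ge c\ge9$.
\end{proposition}
\begin{proof}
It is enough to find two colliding records, $R\in SO(3)$ and $a\in\sph$ such that
\begin{itemize}
\item[($*$)] $R$ is consistent with the first record, $H_aR$ is consistent with the second, and each record contains a reference not collinear with $a$.
\end{itemize}
Indeed, $(H_aR)^\top a=R^\top a$, so both segments may then be extended forever by $(a,R^\top a)$.

We first deal with records that collide with the empty one. Let $D_j:=e_je_j^\top$. Suppose that for both $j=1$ and $j=2$ there is $R_j\in SO(3)$ with $F(D_j,R_j^\top D_j)=F(0,0)$. These two records collide, and they consist of the single pairs $(e_j,y_j)$ with $y_j:=R_j^\top e_j$. Put $s:=y_1^\top y_2$ and
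$$
a:=\col\Big(\sqrt{|s|/2},\ \sgn(s)\sqrt{|s|/2},\ \sqrt{1-|s|}\Big).
$$
This unit vector is collinear with neither $e_1$ nor $e_2$, and $e_1^\top H_ae_2=s$. Hence some $R\in SO(3)$ satisfies $Ry_1=e_1$ and $Ry_2=H_ae_2$, and ($*$) holds.

Otherwise, for some $j$ we have $F(D_j,R^\top D_j)\neq F(0,0)$ for all $R$. By compactness of $SO(3)$, the invertible matrix $D:=D_j+\varepsilon(I-D_j)$, with $\varepsilon>0$ small, satisfies
\begin{equation}
\label{noreturn}
F(D,R^\top D)\neq F(0,0)\qquad\forall R\in SO(3).
\end{equation}

Next we construct an eight-dimensional sphere of records. Let $M\in\rea^{3\times3}$ have spectral norm one and singular value decomposition $M=U\Sigma V^\top$, with $1=\sigma_1\ge\sigma_2\ge\sigma_3\ge0$. Set $\kappa(M):=\sigma_3$ if $\det M<0$ and $\kappa(M):=0$ otherwise. This function is continuous. Define
$$
\begin{aligned}
P(M)&:=U(\Sigma-\kappa I)U^\top=(MM^\top)^{1/2}-\kappa I,\\
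N(M)&:=V(\Sigma-\kappa I)U^\top=M^\top-\kappa VU^\top .
\end{aligned}
$$
The factor $VU^\top$ is bounded, and it is unique and continuous where $\det M\ne0$. Since $\kappa$ vanishes where $\det M=0$, both $P$ and $N$ are well defined and continuous. Moreover $N=VU^\top P$, so
$$
x(M):=\big(P(M)D,\ N(M)D\big)
$$
is a record.

Since $c\le8$, the odd map $M\mapsto F(x(M))-F(x(-M))$ has a zero $M$. Replacing $M$ by $-M$ if necessary, assume $\det M\ge0$. We may then choose the decomposition so that $R:=UV^\top\in SO(3)$. We have $\kappa(M)=0$ and $\kappa(-M)=\sigma_3$. With $P:=U\Sigma U^\top$ and $P':=P-\sigma_3I$, the colliding records are
$$
x(M)=(PD,\,R^\top PD),\quad x(-M)=(P'D,\,-R^\top P'D).
$$
If $\sigma_3=1$, then $P=I$ and $P'=0$, contrary to \eqref{noreturn}. Thus $\sigma_3<1$.

Let $a$ be the third column of $U$. From $P'a=0$ we get $(H_aR)^\top P'=-R^\top P'$, so $H_aR$ is consistent with $x(-M)$. Clearly $R$ is consistent with $x(M)$. Finally, the ranges of $PD$ and $P'D$ both contain the first column of $U$, which is orthogonal to $a$. This proves ($*$).
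\end{proof}

\begin{remark}
If the solutions exist for all time and $\hat R\in SO(3)$, the angular error has upper limit at least $90^\circ$ on one of the two trajectories. Below nine states, even coarse estimation cannot be guaranteed.
\end{remark}

Proposition \ref{prop:global} uses the whole group. The next result shows that prior knowledge of the attitude, however accurate short of exact, helps very little.

\begin{proposition}
\label{prop:local}
If an observer \eqref{obs} with a cold start converges on some nonempty open set $\calu$, then $m\ge c\ge8$. If it is also stable, then $m\ge c\ge9$.
\end{proposition}
\begin{proof}
Call a circle exceptional if it meets $\calu$ and is the consistent set of a record on which $F$ equals $F(0,0)$. Any two such records collide, so by Lemma \ref{lem:sep}(a) at most one circle is exceptional. Choose $R_c\in\calu$ outside it. Choose $\varepsilon\in(0,\pi/2)$ such that
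$$
R_\theta:=\exp(\varepsilon\theta_\times)R_c\in\calu\quad\text{whenever }|\theta|\le1.
$$
Consider the pairs $(S,\theta)$ of a symmetric $3\times3$ matrix and a vector in $\rea^3$ with $\|S\|+|\theta|=1$. They form a sphere in a nine-dimensional space. Define the records
\begin{equation}
\label{family}
x(S,\theta):=(A,\,R_\theta^\top A),\qquad A:=S_++|\theta|I,
\end{equation}
and the continuous odd map
$$
\Theta(S,\theta):=F(x(S,\theta))-F(x(-S,-\theta)).
$$

If $\theta\ne0$, the two consistent sets are the different points $R_\theta$ and $R_{-\theta}$. By Lemma \ref{lem:sep}(a), every zero of $\Theta$ therefore has $\theta=0$ and $S\neq0$. At such a zero both records are consistent with $R_c$. Their references span the ranges $\calv$ of $S_+$ and $\calv'$ of $(-S)_+$, which are orthogonal. Changing the sign of $S$ if necessary, assume $\dim\calv'\le\dim\calv$. Then $\calv\ne\{0\}$ and $\dim\calv'\le1$.

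Suppose $c\le7$. The function $\lambda_2$ is odd, so the map $(\Theta,\lambda_2(S))$ into $\rea^{c+1}$ has a zero. There $\lambda_2(S)=0$, and hence $\dim\calv=1$. If $\dim\calv'=1$, two different circles through $R_c$ collide, contrary to Lemma \ref{lem:sep}(a). If $\calv'=\{0\}$, an exceptional circle passes through $R_c$, contrary to the choice of $R_c$. Thus $c\ge8$.

Now suppose that the observer is stable and $c\le8$, and take a zero of $\Theta$. Choose $a\in\sph$ with $\calv'\subset\rea a$ and $\calv\not\subset\rea a$. For small $\phi\ne0$, the attitude $\exp(\phi a_\times)R_c$ lies in $\calu$. It is consistent with the second record and not with the first, contrary to Lemma \ref{lem:sep}(b).
\end{proof}

\begin{remark}
Proposition \ref{prop:local} applies to any almost global design whose domain of convergence contains an open set that does not depend on the reference. In particular, no choice of a Lipschitz correction term makes a complementary filter on $SO(3)$ converge on such a set under \eqref{dist} alone. The case $c=0$ is also excluded: no observer \eqref{obs}, of any order, does so from an open set of initial states. Prescribed initial values such as those in \cite{YWM} are thus unavoidable.
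\end{remark}

An observer that is allowed to trust its first sample escapes these bounds, but only in part.

\begin{proposition}
\label{prop:warm}
Consider an observer \eqref{obs} with a warm start. If it converges globally, or if it converges on some $\calu$ and is stable, then $m\ge6$.
\end{proposition}
\begin{proof}
Fix $R_c\in\calu$. For $\xi\in\rea^2$ and $\psi\in\rea$, let $L_\xi:=\exp(\col(\xi,0)_\times)$ and $K_\psi:=\exp(\psi(e_3)_\times)$. For $w\in\rea^2$, define
$$
(\psi,d):=
\begin{cases}
(\arg w,\ |w|) & \text{in the global case},\\
(w_1,\ |w_1|+\max\{w_2,0\}) & \text{in the stable case},
\end{cases}
$$
with $\arg0:=0$. To a small $(\xi,\eta,w)\in\rea^6$, associate the attitude $R:=L_\xi K_\psi L_{-\eta}R_c\in\calu$ and the following segment of a fixed small length $\tau$. The reference is $L_\xi e_3$ for a time $\tau-d$ and then $L_\xi e_1$ for a time $d$, and $y=R^\top g$ throughout.

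The first pair is $(L_\xi e_3,\,R_c^\top L_\eta e_3)$, which does not involve $\psi$, and $K_\psi$ is continuous where $d>0$. Hence the final observer state is continuous in $(\xi,\eta,w)$. On a small sphere about the origin it lies in one chart of $\calz$. If $m\le5$, the segments at two antipodal points of that sphere collide. Let $(\psi',d')$ correspond to $-w$.

If $d,d'>0$, both consistent sets are points, and $\psi\ne\psi'$ modulo $2\pi$. Equality of the two points would give
$$
L_{2\xi}K_{\psi-\psi'}=K_{\psi'}L_{2\eta}K_{-\psi'}=L_{2\eta'}
$$
for some $\eta'$ with $|\eta'|=|\eta|$. Applying both sides to $e_3$ yields $\xi=\eta'$, and then $K_{\psi-\psi'}=I$, which is false. The points differ, contrary to Lemma \ref{lem:sep}(a).

If $d=d'=0$, then $w=0$ and $(\xi,\eta)\ne0$. The two first pairs are neither equal nor opposite, so the consistent sets are different circles that meet $\calu$. This again contradicts Lemma \ref{lem:sep}(a).

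Finally, exactly one of $d,d'$ can vanish only in the stable case. A point then collides with a circle, contrary to Lemma \ref{lem:sep}(b).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%
\section{Attitude Observers of Minimal Order}
\label{sec4}
%%%%%%%%%%%%%%%%%%%%%

\subsection{Observer Using the Attitude Profile Matrix}

The bound of nine is attained by the continuous-time form of the filters in \cite{SHU,BAR}. The design is classical, and the same matrix appears, in another frame, in the integral term of \cite{YWM}. We include a short proof of the properties that we need. For $\gamma\ge0$, let
\begin{equation}
\label{mu}
\mu(t):=\lambda_{\min}\Big(\int_0^te^{\gamma s}\,\Pi_{g(s)}\,ds\Big).
\end{equation}
This function is nondecreasing, and it is positive for $t>\max\{t_1,t_2\}$ under \eqref{dist}.

\begin{proposition}
\label{prop:nine}
Consider the observer of order nine
\begin{equation}
\label{B}
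\begin{aligned}
\dot B&=B\omega_\times-\gamma B+gy^\top,\qquad B(0)=0,\\
\hat R&\in\arg\max_{X\in SO(3)}\tr(X^\top B).
\end{aligned}
\end{equation}
If it receives $(\tilde g,\tilde y)$ in place of $(g,y)$, then
\begin{equation}
\label{bound}
\mu(t)\,\|\hat R(t)-R(t)\|^2\le8\int_0^te^{\gamma s}\nu(s)^2\,ds,
\end{equation}
where $\nu:=|\tilde g-g|+|\tilde y-y|$. In particular, it converges globally in finite time and is stable.
\end{proposition}
\begin{proof}
Differentiation gives $\frac{d}{dt}(e^{\gamma t}BR^\top)=e^{\gamma t}\tilde g(R\tilde y)^\top$. Fix $t$, and let $\|\cdot\|_t$ be the $L^2$ norm on $[0,t]$ with weight $e^{\gamma s}$. Then $E:=\hat R(t)R(t)^\top$ minimizes $\|\tilde g-ER\tilde y\|_t$ over $SO(3)$. Since $Ry=g$,
$$
\begin{aligned}
\|(I-E)g\|_t&\le\|\tilde g-ER\tilde y\|_t+\|\nu\|_t\\
&\le\|\tilde g-R\tilde y\|_t+\|\nu\|_t\le2\|\nu\|_t .
\end{aligned}
$$
If $a\in\sph$ lies on the axis of $E$, then $|(I-E)g|^2=\frac12\|I-E\|^2\,a^\top\Pi_ga$. This gives \eqref{bound}. Convergence and stability follow because $\mu$ is nondecreasing and eventually positive.
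\end{proof}

\begin{remark}
Suppose that the data are exact but $B(0)\ne0$. Comparing the objective at $E$ and at $I$ gives $\frac14\mu\|I-E\|^2\le\|B(0)\|\,\|I-E\|$, so $\|\hat R-R\|\le4\|B(0)\|/\mu(t)$ once $\mu(t)>0$. Under persistent excitation and $\gamma>0$, this bound decays exponentially. The nine initial constraints matter only when $\mu$ stays bounded.
\end{remark}

\subsection{Observer Anchored at the First Sample}

With a warm start, the observer can match the first pair exactly, as TRIAD does \cite{SO}, and accumulate information only about the remaining angle. For $\alpha,\beta\in\sph$, take any $Q\in SO(3)$ with $Q\beta=\alpha$. The plane $\mathcal P_{\alpha\beta}:=\spn\{\Pi_\alpha Q,\alpha_\times Q\}$ does not depend on the choice of $Q$. Hence
$$
\calz:=\{(\alpha,\beta,W):\ \alpha,\beta\in\sph,\ W\in\mathcal P_{\alpha\beta}\}
$$
is a plane bundle over $\sph\times\sph$, and a manifold of dimension six.

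\begin{proposition}
\label{prop:six}
The equations
\begin{equation}
\label{W}
\begin{aligned}
\dot\alpha&=0,\qquad\dot\beta=-\omega\times\beta,\\
\dot W&=W\omega_\times+(\Pi_\alpha g)(\Pi_\beta y)^\top+(\alpha\times g)(\beta\times y)^\top
\end{aligned}
\end{equation}
define a smooth vector field on $\calz$. Take the warm start $(\alpha,\beta,W)(0)=(g(0),y(0),0)$ and the output
$$
\hat R=\alpha\beta^\top+\sqrt2\,W/\|W\|,
$$
with $\hat R=I$ when $W=0$. This observer converges globally in finite time and is stable.
\end{proposition}
\begin{proof}
The terms in $\omega$ generate the maps $(\alpha,\beta,W)\mapsto(\alpha,X^\top\beta,WX)$ with $X\in SO(3)$, which preserve $\calz$. With $p:=\Pi_\alpha g$ and $q:=\Pi_\alpha Qy$, the last two terms in \eqref{W} add up to
\begin{equation}
\label{force}
\big[(p^\top q)\Pi_\alpha+(p^\top\alpha_\times q)\alpha_\times\big]Q\in\mathcal P_{\alpha\beta}.
\end{equation}
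The field is therefore tangent to $\calz$ for all data.

Along a trajectory we have $\beta=R^\top\alpha$, so we may take $Q=R$, which gives $p=q$. Hence
$$
W(t)=w(t)\Pi_\alpha R(t),\qquad w(t):=\int_0^t|g(0)\times g(s)|^2ds.
$$
Under \eqref{dist}, $w$ is eventually positive, and then $\hat R=\alpha\alpha^\top R+\Pi_\alpha R=R$.

A perturbation as in Definition \ref{def:stab} does not affect $\alpha$ or $\beta$. The matrix \eqref{force} has norm at most $\sqrt2$, so $W$ changes by at most $3\rho$ in norm at all later times. Thus $\|\hat R-R\|\le6\rho/w(t)$ whenever $w(t)>3\rho$. Since $w$ is nondecreasing, the observer is stable.
\end{proof}

Propositions \ref{prop:global}--\ref{prop:six} together give the main result.

\begin{corollary}
\label{cor:main}
For the system \eqref{sys} under the condition \eqref{dist}, the minimal order of a globally convergent observer \eqref{obs} is nine with a cold start and six with a warm start. For every nonempty open $\calu$, the same numbers are minimal among stable observers that converge on $\calu$.
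\end{corollary}

%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Matrix Lie Groups}
\label{sec5}
%%%%%%%%%%%%%%%%%%%%%

Let $G\subset GL(N)$ be a closed subgroup with Lie algebra $\mathfrak g$, and consider
\begin{equation}
\label{sysG}
\dot X=X\Xi,\qquad y=X^{-1}g.
\end{equation}
Here $\Xi(t)\in\mathfrak g$ is measured, and $g(t)$ ranges over a subspace $\cale\subset\rea^N$ of dimension $\ell\ge1$. The reference is no longer normalized and may vanish, as happens with accelerations, or with weighted and intermittent measurements.

For a subspace $\calv\subset\cale$, let $G_\calv$ be the subgroup that fixes every vector of $\calv$. Two solutions of \eqref{sysG} differ by a constant left factor. A trajectory is therefore distinguishable on $[0,T)$ exactly when $G_\calv=\{I\}$ for $\calv=\spn g([0,T))$, and we call it admissible in that case. The definitions of Section \ref{sec2} carry over, with the error $\|\hat XX^{-1}-I\|$ and with perturbed pairs $(g,y)$ in $\cale\times\rea^N$. In this section $f$ and $h$ may also depend on $t$, with $f$ continuous and its Lipschitz constants locally uniform in $t$.

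\begin{assumption}
\label{ass}
Any two orthogonal subspaces of $\cale$, not both zero, can be labeled $\calv,\calv'$ so that some subspace $\calw$ satisfies
$$
\calv'\subset\calw\subset\cale,\qquad\dim G_\calw>0,\qquad G_{\calv+\calw}=\{I\}.
$$
\end{assumption}

In words, some further references complete one of the two data sets while leaving the other ambiguous.

\begin{proposition}
\label{prop:group}
Under Assumption \ref{ass}, every stable observer for \eqref{sysG} that converges on a nonempty open set $\calu\subset G$ satisfies
\begin{equation}
\label{lbG}
m\ge\dim G+\frac{\ell(\ell+1)}2 .
\end{equation}
The observer may be time-varying and have either kind of start. For a cold start the bound holds for $c$. It is enough that convergence and stability hold for $\Xi=0$ and smooth references.
\end{proposition}
\begin{proof}
To \emph{present} vectors $a_1,\dots,a_j\in\cale$ at $X$ on an interval means to apply $\Xi=0$, $g=\sum_i\varphi_ia_i$ and $y=X^{-1}g$. Here the $\varphi_i$ are fixed nonzero smooth functions with values in $[0,1]$ and disjoint supports in the interior of the interval. All data below vanish at $t=0$, so a warm start reduces to a cold start with $c=m$.

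Fix $X_c\in\calu$, an orthonormal basis of $\cale$, a norm on $\mathfrak g$ and a small $\varepsilon>0$. Let $S$ be a symmetric operator on $\cale$ and let $\theta\in\mathfrak g$, with $\|S\|+|\theta|=1$. On $[0,\tau]$, present the image of the basis under $S_++|\theta|I$ at $\exp(\varepsilon\theta)X_c$. These data lie in a compact set independent of $\tau$, and the proof of Lemma \ref{lem:F} covers this setting. If $c$ is less than the right-hand side of \eqref{lbG}, two antipodal parameters lead to the same observer state at the same time $\tau$.

Suppose $\theta\ne0$. Both segments then present a basis of $\cale$, and $G_\cale=\{I\}$ by Assumption \ref{ass}. Continuing with $g=0$ gives admissible trajectories at the different states $\exp(\pm\varepsilon\theta)X_c$ with the same estimate after $\tau$. This contradicts convergence.

Suppose $\theta=0$. Apply Assumption \ref{ass} to the ranges of $S_+$ and $(-S)_+$. Choose $E\in G_\calw\setminus\{I\}$ with $X':=EX_c\in\calu$. Extend both segments by presenting a basis of $\calw$ at $X_c$ on $[\tau,2\tau]$, followed by $g=0$. The run that began with $\calv$ is admissible, with state $X_c$. The run that began with $\calv'$ has all its references in $\calw$, and so is also consistent with $X'$.

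In both runs, now present a small multiple of a basis of $\cale$ at $X'$ on a short interval starting at $2\tau$. The second run becomes exact and admissible for $X'$, so the common estimate tends to $X'$. For the first run this is an arbitrarily small and brief perturbation, which contradicts stability.
\end{proof}

The groups of rigid-body navigation \cite{BBo} are
$$
SE_k(n):=\Big\{\begin{bmatrix}R&p\\0&I_k\end{bmatrix}:\ R\in SO(n),\ p\in\rea^{n\times k}\Big\}.
$$
For $k=0$ this is $SO(n)$. For $k=1$ it is $SE(n)$, and the references are weighted landmarks and directions in homogeneous coordinates.

\begin{corollary}
\label{cor:SE}
Let $G=SE_k(n)$ with $n\ge3$ and $k\ge0$, and let $\cale=\rea^{n+k}$. For every nonempty open $\calu\subset G$, the minimal order of a stable observer for \eqref{sysG} that converges on $\calu$ is
$$
n^2+2nk+\frac{k(k+1)}2 .
$$
It is attained by a time-invariant observer with a cold start that converges globally in finite time.
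\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

In particular, when the reference may vanish, neither a clock nor a warm start brings a stable attitude observer below nine states.

%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}
\label{sec6}
%%%%%%%%%%%%%%%%%%%%%

The following remarks describe how the results depend on the setting.

\begin{remark}(\emph{Smooth unit references})
The proofs in Section \ref{sec3} use references with jumps, as does the first example of \cite{YWM}. Restricting to smooth unit references does not lower the order if the noise margin is to depend only on the level of excitation.

To state this, let $T<\infty$, take $\gamma=0$ in \eqref{mu}, and consider a cold start. Suppose that for all $\delta,\varepsilon>0$ there is $\rho>0$ such that the solution exists and $\limsup\|\hat R-R\|\le\varepsilon$ whenever the trajectory is smooth, $R(0)\in\calu$, $\mu(T)\ge\delta$, and the data error $\nu$ is supported in $[0,T]$ with $\int\nu^2\le\rho$. Then $c\ge9$.

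Indeed, each trajectory used for Proposition \ref{prop:local} is at rest and has finitely many jumps, all in $(0,T)$. Rounding the jumps gives smooth trajectories, arbitrarily close in $L^2$, that retain at least half of $\mu(T)$. The original data and their small perturbations are corrupted data of these. The hypothesis thus supplies the convergence and stability that the proof needs. By \eqref{bound}, the observer \eqref{B} satisfies the hypothesis, so nine is again minimal.
\end{remark}

\begin{remark}(\emph{Time-varying observers})
Adjoining a clock adds one state and one constraint. For unit references and dynamics that are locally Lipschitz in $(t,z)$, Propositions \ref{prop:global} and \ref{prop:local} therefore hold with the bounds lowered by one. Their proofs use regularity only near the initial state, and forward uniqueness elsewhere. A switch at a positive time, as in the first design of \cite{YWM}, is thus permitted. Proposition \ref{prop:warm} is unchanged, since its segments have equal lengths.
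\end{remark}

\begin{remark}(\emph{Multiple and compatible measurements})
A compatible measurement $y_{\tt I}=Rb$ in the sense of \cite{TRU} is the pair $(g,y)=(y_{\tt I},b)$. With any number of channels of either type, and unrestricted references, the minimal order for a cold start is still nine. The lower bounds follow by giving every channel the same pair. For the upper bound, sum $gy^\top$ over the channels in \eqref{B}, and sum $\Pi_g$ and $\nu^2$ likewise in \eqref{mu} and \eqref{bound}.
\end{remark}

\begin{remark}(\emph{Linear regression})
A regression with output $\phi^\top\vartheta$, $\vartheta\in\rea^n$, is the case
$$
X=\begin{bmatrix}I_n&0\\-\vartheta^\top&1\end{bmatrix},\qquad g=\col(\phi,0),\qquad\Xi=0
$$
of \eqref{sysG}, and admissibility is interval excitation. Assumption \ref{ass} holds: take $\calv\ne\{0\}$ and a hyperplane $\calw$ of $\cale$ that contains $\calv'$ but not $\calv$. Every stable estimator of the class in Section \ref{sec5} that converges under interval excitation therefore has at least $n(n+3)/2$ states. This is the order of least squares in information form.
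\end{remark}

%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}
\label{sec7}
%%%%%%%%%%%%%%%%%%%%%

Distinguishability is enough for attitude estimation, and we have determined what it costs a continuous observer to rely on it alone. Under persistent excitation, three states give almost global convergence. Without it, a time-invariant observer that is globally convergent, or locally convergent and stable, needs six states if it may trust its first sample and nine if it may not. In the latter case nine exact initial constraints are needed at every order. The same method gives the exact order of stable observers on $SE_k(n)$, $n\ge3$, for references of variable length.

For unit references and a cold start, we have not decided between eight and nine in two cases: time-varying observers, and observers that converge only locally and are not stable. The results do not cover hybrid observers, or continuous unit references without a uniform noise margin.

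\appendix

\section*{Proof of Lemma \ref{lem:F}}

We allow $f$ to depend on $t$, and the data to range over any compact set. Take a chart $z=(p,q)\in\rea^{m-c}\times\rea^c$ whose image contains the closed unit ball, and in which $\calz_0$ is $\{q=0\}$. On this ball, for $t\le1$, let $f$ be bounded by $K$ and have Lipschitz constant $L$ in $z$. Choose $\tau\in(0,T/4)$ with
$$
3\tau\le1,\qquad3K\tau\le\tfrac14,\qquad e^{3L\tau}\le\tfrac32 .
$$
Let $v$ have length at most $3\tau$. The solution from $(p,0)$ with $|p|\le\frac12$ stays in the unit ball. Write its final value as $(p+\chi_v(p),\,q_v(p))$. Then $|\chi_v|\le\frac14$, and by Gronwall's inequality $\chi_v$ has Lipschitz constant at most $e^{3L\tau}-1\le\frac12$. Hence $-\chi_v$ has a unique fixed point $p_v$ in the ball $|p|\le\frac12$. Define $F(v):=q_v(p_v)$.

The segment $v$ drives $(p_v,0)\in\calz_0$ to $(0,F(v))$, so equal values of $F$ imply a collision. Uniform continuity of $f$ on compact sets and Gronwall's inequality show that $\chi_v(p)$ and $q_v(p)$ are jointly continuous in $(v,p)$. The fixed point of a uniform contraction depends continuously on its parameter, so $F$ is continuous. \hfill$\square$

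\section*{Proof of Corollary \ref{cor:SE}}

Write $g=\col(a,r)\in\rea^n\times\rea^k$. Let $\pi g:=r$ and $\calk:=\ker\pi$. We claim that $G_\calw=\{I\}$ if
\begin{equation}
\label{full}
\pi\calw=\rea^k\quad\text{and}\quad\dim(\calw\cap\calk)\ge n-1,
\end{equation}
and that $\dim G_\calw>0$ otherwise. An element of $G_\calw$ satisfies $(R-I)a+pr=0$ on $\calw$. Under \eqref{full} this forces $R=I$ and then $p=0$. If $\pi\calw\ne\rea^k$, a line of translations fixes $\calw$. If $\dim(\calw\cap\calk)\le n-2$, some nonzero skew-symmetric $\Omega$ vanishes on $\calw\cap\calk$. There is then a matrix $\Lambda$ with $\Omega a+\Lambda r=0$ on $\calw$, and $(\Omega,\Lambda)$ generates a one-parameter subgroup of $G_\calw$. This proves the claim.

\emph{Lower bound.} We verify Assumption \ref{ass}. Suppose first that the two subspaces have different images under $\pi$, and label them so that $\pi\calv\not\subset\pi\calv'$. Let $\calw$ be the preimage of a hyperplane of $\rea^k$ that contains $\pi\calv'$ but not $\pi\calv$. Then \eqref{full} fails for $\calw$, while $\calv+\calw=\rea^{n+k}$.

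Suppose next that $\pi\calv=\pi\calv'$, and label the subspaces so that $\dim\calv'\le\dim\calv$. By orthogonality,
$$
\dim(\calv'\cap\calk)\le\lfloor n/2\rfloor\le n-2 .
$$
Take a nonzero vector of $\calv$ and subtract a vector of $\calv'$ with the same image under $\pi$. The difference $e$ lies in $\calk\setminus\calv'$. Choose an $(n-2)$-dimensional subspace $\calw_0\subset\calk$ that contains $\calv'\cap\calk$ but not $e$, and a complement $\mathcal D$ of $\pi\calv'$ in $\rea^k$. Put
$$
\calw:=\calv'+\calw_0+(\{0\}\times\mathcal D).
$$
Then $\pi\calw=\rea^k$ and $\calw\cap\calk=\calw_0$, so \eqref{full} fails for $\calw$. It holds for $\calv+\calw$, which contains $e$. Proposition \ref{prop:group} now gives
$$
m\ge\frac{n(n-1)}2+nk+\frac{(n+k)(n+k+1)}2,
$$
which is the stated number.

\emph{Upper bound.} Let $[\Omega\ \ \Lambda]$ be the upper block row of $\Xi$, and let $b$ be the upper block of $y$. Starting from zero, integrate
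$$
\begin{aligned}
\dot B&=ab^\top+B\Omega-A\Lambda^\top, & \dot A&=ar^\top,\\
\dot C&=br^\top-\Omega C-\Lambda\Gamma, & \dot\Gamma&=rr^\top .
\end{aligned}
$$
As $\Gamma$ is symmetric, there are $n^2+2nk+k(k+1)/2$ states. If $\Gamma>0$, let $\hat X=(\hat R,\hat p)\in G$ minimize
\begin{equation}
\label{cost}
-2\tr(\hat R^\top B)+2\tr\big(\hat p^\top(\hat RC-A)\big)+\tr(\hat p\,\Gamma\hat p^\top),
\end{equation}
and otherwise let $\hat X=I$. A minimizer exists because \eqref{cost} is coercive in $\hat p$.

Let $a,r,b$ now be the received, possibly perturbed, signals. Let $\bar b(s,t)$ be the upper block of $X(t)^{-1}X(s)\col(b(s),r(s))$. Then $\partial_t\bar b=-\Omega(t)\bar b-\Lambda(t)r(s)$, so $B=\int_0^ta\bar b^\top ds$ and $C=\int_0^t\bar br^\top ds$. Up to a term independent of $\hat X$, the function \eqref{cost} therefore equals
$$
J_t(E):=\int_0^t\big|\col(a,r)-EX(s)\col(b,r)\big|^2ds
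$$
at $E=\hat XX(t)^{-1}$. For exact data, $J_t(E)=\int_0^t|(I-E)g|^2ds$. On an admissible trajectory there is a time $t_*$ from which on $\Gamma>0$ and this integral vanishes only at $E=I$. Thus $\hat X=X$ for $t\ge t_*$.

For stability, enlarge $t_*$ so that $t_*>t_0+1$. Choose $\rho_0\in(0,1)$ so small that deleting $[t_0,t_0+\rho_0]$ from $[0,t_*]$ does not lower the rank of $\int gg^\top ds$, with $g$ the true reference. Let $J^0(E)$ be the integral of $|(I-E)g|^2$ over the remaining set. This function is continuous and proper on $G$, and it vanishes only at $I$. For a perturbation with $\rho\le\rho_0$ and for $t\ge t_*$, we have $\Gamma>0$, and the minimizer $E$ satisfies
$$
J^0(E)\le J_t(E)\le J_t(I)=J_{t_*}(I).
$$
The last quantity tends to zero with $\rho$. Hence $E$ tends to $I$ as $\rho\to0$, uniformly in $t\ge t_*$ and in the perturbation. \hfill$\square$

\end{document}
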